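# Exact Error Exponents and Sample Complexity for Learning Tree-Like Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, two questions on learning Gaussian graphical models with unknown variances are answered exactly. First, we obtain the error exponent of the Chow-Liu algorithm on every Gaussian tree. For any given edge correlations, the star has the smallest exponent and the sorted chain has the largest. This was known only for an approximation of the exponent and, for the chain, only for correlations below 0.63. Second, we determine the minimax sample complexity, including its leading constant, for bounded-degree forests and for locally tree-like graphs with cycles. A greedy method succeeds above the threshold, and every method fails below it. Both results are obtained by reducing each variable to its spatial sign, which destroys the Markov property but preserves the order of the crossover probabilities.

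**Index Terms.** Structure learning, Chow-Liu algorithm, error exponent, sharp threshold.

## 1 Introduction

Many scientific datasets record far more variables than samples. Sparse Gaussian graphical models (GGMs) are a standard description of such data, because a graph on $d$ vertices can be learned from a number of samples proportional to $\ln d$. Since $\ln d$ grows slowly, the constant in front of it often decides whether learning is feasible.

Two basic questions on this constant have remained open. The first was raised by Tan, Anandkumar and Willsky [3]: given the edge correlations, which tree gives the Chow-Liu algorithm [2] its smallest error exponent, and which its largest? They answered it for an approximation of the exponent. The second asks for the best constant that any algorithm can achieve. Even for forests, the known upper and lower bounds differ by constant factors.

Our reduction of the data resembles an idea of Tavassolipour, Motahari and Manzuri Shalmani [1]. To save communication, they replace Gaussian samples by their signs. The signs are not Markov on the tree, but the Kruskal algorithm uses only the order of the edge weights, and this order survives. Their analysis then compares each edge with its *strongest rival*, a pair of vertices at distance two.

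In this paper, we use this comparison in a setting without communication constraints. We replace the whole sample vector $\mathbf x_j$ of a variable by its *spatial sign* $\mathbf x_j/\|\mathbf x_j\|$. When the variances are unknown, nothing is lost in the minimax sense. We prove that the strongest rival is strongest in probability, at every sample size, and not only in expectation. This reduces the analysis to models with two or three variables. The argument is local, so it also covers graphs with long cycles.

Section 2 reviews earlier work, and Section 3 describes the model and the method. Section 4 derives the exponent and the extremal trees. Section 5 establishes the sample complexity. Section 6 gives numerical values, and Section 7 lists the cases that remain open.

## 2 Related Work

### 2.1 Error Exponents for Trees

Tan et al. [3], [4] expressed the Chow-Liu exponent as the smallest rate of a crossover event. Each rate is the value of a nonconvex program, and the minimum runs over all non-adjacent pairs and all edges on their paths. In [3], these rates are replaced by a Euclidean approximation. The approximate exponent is shown to be minimized by the star, and to be maximized by a chain if all correlations are below $0.63055$ in magnitude. We remove both the approximation and the restriction.

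Tandon, Tan and Zhu [5] found exact asymptotics for a fixed Ising tree with equal edge weights. The exponent of a single crossover between sign statistics is given in [1].

### 2.2 Sample Complexity

Wang, Wainwright and Ramchandran [6] and Misra, Vuffray and Lokhov [7] gave necessary and sufficient sample sizes for sparse GGMs. Anandkumar et al. [8] treated locally tree-like GGMs. Forests are learned in [9] by pruning the Chow-Liu tree. Order-optimal bounds are known for Ising trees [10] and Gaussian trees [11], [12], and noisy observations are studied in [13]. These works do not identify the leading constant. We are not aware of an earlier sharp threshold for the classes considered here.

Several of our tools are borrowed. The competition between the weakest signal and the strongest noise is familiar from variable selection [14], and the largest spurious correlation was computed by Cai and Jiang [15]. Our method is a thresholded form of the greedy spanner construction [16]. Local spanning trees were used for graphs of large girth in [17]. Conditioning a Gaussian field on its magnitudes to obtain a spin system is standard, see for example [18]. Lemma 5 is a case of the Hunt-Stein argument [19], and the Appendix follows Demko, Moss and Smith [20].

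## 3 Problem Statement and Proposed Method

We observe $n\ge3$ i.i.d. samples from $\mathcal N(\mathbf 0,\Sigma)$ in dimension $d$. The positive definite matrix $\Sigma$, including its diagonal, is unknown. The goal is to recover the graph $\mathcal G$ whose edges are the pairs $j\ne k$ with $(\Sigma^{-1})_{jk}\ne0$.

Let $\rho_{jk}$ be the correlation coefficient, and let $\mathbf x_j\in\mathbb R^n$ collect the samples of variable $j$. The spatial signs and the sample correlations are
$$\mathbf u_j=\mathbf x_j/\|\mathbf x_j\|,\qquad r_{jk}=\langle\mathbf u_j,\mathbf u_k\rangle .$$
For a pair $e=(j,k)$ we also write $\rho_e$ and $r_e$. The Chow-Liu algorithm returns the maximum spanning tree for the weights $|r_{jk}|$. Ties have probability zero.

**Definition 1 (Locally Tree-Like Models).** Fix $0<\alpha\le\beta<1$, and sequences $2\le\Delta=d^{o(1)}$, $g\to\infty$ and $\delta\to0$ indexed by $d$. The class $\mathcal L_d$ consists of the GGMs with the following properties.

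- **(C1)** All degrees are at most $\Delta$, and there is no cycle shorter than $g$.
- **(C2)** Every edge satisfies $\alpha\le|\rho_e|\le\beta$.
- **(C3)** Every $\rho_{jk}$ is within $\delta$ of the product of the $\rho_e$ along a shortest path from $j$ to $k$. The product is zero if there is no path.

Forests satisfy (C3) with $\delta=0$. The Appendix shows that, under (C1) and (C2), it also holds whenever the correlation matrix has a bounded condition number.

The results are stated in terms of three functions. For $\rho,r\in(-1,1)$, let
$$K(\rho,r)=\ln\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}}=\ln\cosh(\operatorname{artanh}\rho-\operatorname{artanh}r).\tag{1}$$
For $a,b\in(0,1)$, let
$$J(a,b)=\min_{-1<r<1}\ \ln\frac{w-br}{\sqrt{(1-b^2)(1-r^2)}},\qquad w=\sqrt{1+\frac{a^2(1-b^2)(1-r)}{2(1-a^2)}}.\tag{2}$$
Since $w>1$ and $K\ge0$, we have $J>0$. Finally, let $\tau$ be the unique point of $(0,\alpha)$ with $K(0,\tau)=2K(\alpha,\tau)$, and put $E(\alpha)=K(\alpha,\tau)$. Equivalently, $E=E(\alpha)$ solves
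$$\operatorname{arccosh}e^{E}+\operatorname{arccosh}e^{2E}=\operatorname{artanh}\alpha.\tag{3}$$

### 3.1 Proposed Method

Start from the empty graph, and scan the pairs with $|r_{jk}|>\tau$ in decreasing order of $|r_{jk}|$. Add each pair as an edge unless it closes a cycle shorter than $g$. We call this the *greedy method*. For $g=\infty$, it is the Kruskal algorithm stopped at the level $\tau$.

## 4 Tree Learning with Spatial Signs

Rescaling a variable or changing its sign does not affect any $|r_{jk}|$. Hence, in the proofs of this section, we take unit variances and positive correlations.

### 4.1 Order Preserving of Crossover Probabilities

The spatial signs along a path need not form a Markov chain. They do form one once the norms are fixed.

**Lemma 1.** *Let $\mathbf x_0,\dots,\mathbf x_m$ be the sample vectors of a Gaussian chain with edge correlations $\rho_1,\dots,\rho_m\in(0,1)$. Given all the norms, $\mathbf u_0,\dots,\mathbf u_m$ is a Markov chain on the unit sphere with uniform marginals and transition kernels*
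$$M_t(\mathbf u,\mathbf v)\propto e^{\kappa_t\langle\mathbf u,\mathbf v\rangle},\qquad\kappa_t=\frac{\rho_t\|\mathbf x_{t-1}\|\|\mathbf x_t\|}{1-\rho_t^2}.$$
*As operators on $L^2$ of the sphere, these kernels satisfy $0\preceq M_t\preceq I$. They commute with each other and with every bounded kernel that depends only on $\langle\mathbf u,\mathbf v\rangle$.*

*Proof.* The precision matrix is tridiagonal. Thus the joint density is a function of the norms multiplied by $\exp\sum_t\kappa_t\langle\mathbf u_{t-1},\mathbf u_t\rangle$. The integral of $e^{\kappa\langle\mathbf u,\mathbf v\rangle}$ over $\mathbf v$ does not depend on $\mathbf u$, which gives the first claim.

A symmetric Markov kernel is a contraction. Positivity follows from the expansion $e^{\kappa\langle\mathbf u,\mathbf v\rangle}=\sum_l\kappa^l\langle\mathbf u^{\otimes l},\mathbf v^{\otimes l}\rangle/l!$.

The composition of two orthogonally invariant kernels is orthogonally invariant. It is therefore symmetric, because a reflection exchanges any two unit vectors. Two self-adjoint operators with a self-adjoint product commute. ∎

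**Definition 2 (Crossover Event [3]).** Let $j,k$ be non-adjacent vertices, and let $e$ be an edge on the path between them. A crossover occurs if $|r_{jk}|\ge|r_e|$. For the chain $1-2-3$ with $\rho_{12}=a$ and $\rho_{23}=b$, we write
$$p_n(a,b)=\Pr(|r_{13}|\ge|r_{12}|).$$

**Lemma 2.** *In a tree-structured GGM, let $e$ and $e'$ be consecutive edges, in either order, on the path between $j$ and $k$. Then*
$$\Pr(|r_{jk}|\ge|r_e|)\le p_n(|\rho_e|,|\rho_{e'}|).$$

*Proof.* Label the path $0,\dots,m$ so that $e=(t-1,t)$ and $e'=(t,t+1)$. Condition on the norms along the path. Put $A=M_1\cdots M_{t-1}$ and $B=M_{t+1}\cdots M_m$, where an empty product is the identity.

Let $\varphi$ be a bounded function, and let $\Phi$ be the kernel $\varphi(\langle\cdot,\cdot\rangle)$. By Lemma 1,
$$\mathbb E[\varphi(r_{0m})\mid\mathbf u_{t-1}=\mathbf u,\ \mathbf u_t=\mathbf v]=(A\Phi B)(\mathbf u,\mathbf v)=(\Phi AB)(\mathbf u,\mathbf v).$$
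Hence $(r_e,r_{0m})$ has the law of $(\langle\mathbf u,\mathbf v\rangle,\langle\mathbf u,\mathbf w\rangle)$. Here $\mathbf u$ is a fixed unit vector, $\mathbf v$ has density $M_t(\mathbf u,\cdot)$, and $\mathbf w$ is drawn from $M(\mathbf v,\cdot)$ with $M=AB$.

The kernel $M$ and the event $|\langle\mathbf u,\mathbf w\rangle|\ge|\langle\mathbf u,\mathbf v\rangle|$ are both invariant under $(\mathbf v,\mathbf w)\mapsto(-\mathbf v,-\mathbf w)$. We may therefore replace the density of $\mathbf v$ by its even part $f(\mathbf v)\propto\cosh(\kappa_t\langle\mathbf u,\mathbf v\rangle)$, which is strictly increasing in $|\langle\mathbf u,\mathbf v\rangle|$. By the symmetry of $M$, the conditional crossover probability is
$$\begin{aligned}\iint f(\mathbf v)\,\mathbb I\{f(\mathbf w)\ge f(\mathbf v)\}\,M(\mathbf v,\mathbf w)\,d\mathbf v\,d\mathbf w&=\frac12\iint\min\{f(\mathbf v),f(\mathbf w)\}\,M(\mathbf v,\mathbf w)\,d\mathbf v\,d\mathbf w\\&=\frac12\int_0^\infty\big\langle\mathbb I_{\{f>s\}},\,M\,\mathbb I_{\{f>s\}}\big\rangle\,ds.\end{aligned}\tag{4}$$

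The operator $M$ is a product of commuting positive contractions, one of which is $M_{t+1}$. Thus $M\preceq M_{t+1}$. With $M_{t+1}$ in place of $M$, expression (4) is the conditional probability of $|r_{t-1,t+1}|\ge|r_e|$. Averaging over the norms completes the proof. ∎

### 4.2 Probability of a Crossover

It remains to study three variables. In this case, a crossover is a disagreement between the signs of two Gaussian variables. Let $Q$ be the standard normal tail function, and let $q_n(a,b)=\Pr(r_{13}\ge r_{12})$ for the chain of Definition 2.

**Lemma 3.** *With $s=a/\sqrt{1-a^2}$,*
$$q_n(a,b)=\mathbb E\,Q\Big(s\|\mathbf x_2\|\sqrt{(1-r_{23})/2}\Big),\qquad q_n\le p_n\le2q_n.\tag{5}$$
*Moreover, $p_n(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$.*

*Proof.* The crossover occurs exactly when
$$\langle\mathbf x_1,\mathbf u_2-\mathbf u_3\rangle\,\langle\mathbf x_1,\mathbf u_2+\mathbf u_3\rangle\le0.$$
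Given $\mathbf x_2$ and $\mathbf x_3$, we have $\mathbf x_1\sim\mathcal N(a\mathbf x_2,(1-a^2)I)$. The vectors $\mathbf u_2\mp\mathbf u_3$ are orthogonal, so the two factors are conditionally independent. They are negative with probabilities
$$Q_\mp=Q\Big(s\|\mathbf x_2\|\sqrt{(1\mp r_{23})/2}\Big)\le\tfrac12 .$$
Hence $q_n=\mathbb EQ_-$ and
$$p_n=\mathbb E[Q_-+Q_+(1-2Q_-)]=\tfrac12-\tfrac12\,\mathbb E[(1-2Q_-)(1-2Q_+)].$$

The last expression is nonincreasing in $s$. The middle one lies between $\mathbb EQ_-$ and $\mathbb EQ_-+\mathbb EQ_+$. Given the norms, the density of $r_{23}$ is an even function times $e^{\kappa r_{23}}$ with $\kappa>0$. The difference $Q_--Q_+$ is odd in $r_{23}$ and positive for $r_{23}>0$. Therefore $\mathbb EQ_+\le\mathbb EQ_-$, which proves (5).

For $b'<b$, Lemma 2 applied to the chain with correlations $a,\ b,\ b'/b$ gives $p_n(a,b')\le p_n(a,b)$. ∎

**Lemma 4.** *(i) The sample correlation $r$ of a pair is stochastically increasing in the true correlation $\rho$. For every nondegenerate interval $\mathcal I\subset(-1,1)$,*
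$$\Pr(r\in\mathcal I)=\exp\Big(-n\inf_{\mathcal I}K(\rho,\cdot)+o(n)\Big).$$
*(ii) Both $p_n(a,b)$ and $q_n(a,b)$ equal $\exp(-nJ(a,b)+o(n))$. In particular, $J$ is nondecreasing in $a$ and nonincreasing in $b$.*

*Proof.* The monotonicity in (i) follows from the regression representation
$$\frac r{\sqrt{1-r^2}}\overset d=\frac{\rho(1-\rho^2)^{-1/2}\chi_n+\xi}{\chi_{n-1}},$$
where the two chi variables and the standard normal variable $\xi$ are independent.

Consider a pair with correlation $b$. By Cramér's theorem [21], its sample covariance $S$ satisfies a large deviation principle on the positive definite matrices. The rate function is good and equals $D(S)=D_{\rm KL}(\mathcal N(\mathbf 0,S)\,\|\,\mathcal N(\mathbf 0,\Sigma))$. Write the entries of $S$ as $y^2$, $z^2$ and $ryz$. For $w\ge1$,
$$D(S)+\frac{(w^2-1)y^2}{2(1-b^2)}=\frac{w^2y^2+z^2-2bryz}{2(1-b^2)}-1-\ln(yz)-\frac12\ln\frac{1-r^2}{1-b^2}.\tag{6}$$
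For fixed $r$ and $w$, the minimum is attained at $z=wy$ and $yz=(1-b^2)/(w-br)$. Its value is
$$\ln\frac{w-br}{\sqrt{(1-b^2)(1-r^2)}}.$$
Taking $w=1$ and applying the contraction principle proves (i).

For (ii), let $w$ be as in (2). If $m$ denotes the argument of $Q$ in (5), then $m^2/(2n)$ is the second term on the left of (6). This term is continuous and nonnegative, so Varadhan's lemma [21] gives
$$\mathbb Ee^{-m^2/2}=e^{-nJ(a,b)+o(n)}.$$
For every $\gamma>0$ there is $c_\gamma>0$ such that $c_\gamma e^{-(1+\gamma)m^2/2}\le Q(m)\le e^{-m^2/2}$ for all $m\ge0$. The factor $1+\gamma$ amounts to replacing $s^2$ by $(1+\gamma)s^2$. As a function of $s^2>0$, the exponent $J$ is a finite infimum of affine functions, so it is continuous. Letting $\gamma\to0$ proves the claim for $q_n$, and Lemma 3 gives the rest. ∎

### 4.3 Error Exponent and Extremal Trees

**Theorem 1.** *Consider a GGM on a tree $\mathcal T$ with $d\ge3$ vertices, and let $\widehat{\mathcal T}$ be the Chow-Liu tree. Let $p^*$ be the largest value of $p_n(|\rho_e|,|\rho_{e'}|)$ over ordered pairs of distinct edges that share a vertex. Then, for every $n\ge3$,*
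$$p^*\le\Pr(\widehat{\mathcal T}\ne\mathcal T)\le d^3p^*.$$
*Consequently, with the minimum taken over the same pairs,*
$$\lim_{n\to\infty}-\frac1n\ln\Pr(\widehat{\mathcal T}\ne\mathcal T)=\min_{e,e'}J(|\rho_e|,|\rho_{e'}|).\tag{7}$$

*Proof.* By the cycle property of maximum spanning trees, $\widehat{\mathcal T}\ne\mathcal T$ if and only if some crossover occurs. One crossover event has probability $p^*$. There are at most $d^3$ of them, and by Lemma 2 none has a larger probability. Lemma 4 then gives (7). ∎

**Theorem 2.** *Fix $0<a_1\le\dots\le a_{d-1}<1$. Consider all trees on $d\ge3$ vertices, and all assignments of these numbers to the edges as the values $|\rho_e|$. The exponent (7) is minimized by the star, where it equals $J(a_1,a_{d-1})$. It is maximized by the chain with its edges in sorted order, where it equals $\min_iJ(a_i,a_{i+1})$.*

*Proof.* By monotonicity, every term in (7) is at least $J(a_1,a_{d-1})$. In the star all edges share a vertex, so this value is attained.

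Next, fix any tree and any $1\le i\le d-2$. Color the edges carrying $a_1,\dots,a_i$ red and the others blue. The tree is connected, so some red edge $e$ shares a vertex with some blue edge $e'$. The corresponding term in (7) is at most $J(a_i,a_{i+1})$. Thus no tree exceeds $\min_iJ(a_i,a_{i+1})$. The sorted chain attains this value, because $J(a_{i+1},a_i)\ge J(a_i,a_{i+1})$. ∎

## 5 Sample Complexity in High Dimensions

We now let $d\to\infty$. Let $\mathcal S_d\subset\mathcal L_d$ consist of the forest models that satisfy (C2) and whose components have at most three vertices. Their variances are arbitrary.

**Theorem 3.** *Let $\mathcal S_d\subseteq\mathcal C_d\subseteq\mathcal L_d$, let $0<\epsilon<1$, and define*
$$n^*=\frac{\ln d}{\min\{J(\alpha,\beta),\,E(\alpha)\}}.\tag{8}$$

1. *If $n\ge(1+\epsilon)n^*$, the error probability of the greedy method tends to zero uniformly over $\mathcal C_d$.*
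2. *If $n\le(1-\epsilon)n^*$, the worst-case error probability over $\mathcal C_d$ of any estimator tends to one.*

In particular, (8) is the threshold for forests of maximum degree $\Delta$. It is also the threshold for well-conditioned models of growing girth, as specified in the Appendix. The next two subsections prove the theorem. In them, $J=J(\alpha,\beta)$ and $E=E(\alpha)$.

### 5.1 Sufficient Number of Samples

Since $K(0,\tau)=2E$, there is $\eta\in(0,\tau)$ with $(1+\epsilon)K(\eta,\tau)>2E$. Fix an integer $L$ with $\beta^L\le\eta/2$. Take $d$ so large that $\delta\le\eta/2$ and $g>2L+2$. Then paths of length at most $L$ are unique shortest paths. By (C3), pairs at distance greater than $L$ have $|\rho_{jk}|\le\eta$. We bound three bad events.

*Some edge has $|r_e|\le\tau$.* By Lemma 4, the probability is at most $d\Delta e^{-nE+o(n)}\to0$.

*Some pair at distance greater than $L$ has $|r_{jk}|>\tau$.* By Lemma 4, the probability is at most $d^2e^{-nK(\eta,\tau)+o(n)}\to0$.

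*Some pair at distance between $2$ and $L$ has a crossover with an edge of its path.* There are at most $L^2d\Delta^L=d^{1+o(1)}$ choices of the pair and the edge. Each choice involves at most four variables. Let $C$ be their correlation matrix, and let $C'$ be the matrix obtained by multiplying the edge correlations along the path.

The matrix $C'$ belongs to a Gaussian chain with correlations at most $\beta$ in magnitude. The absolute row sums of its inverse are at most $(1+\beta)/(1-\beta)$. By (C3),
$$(1-\delta')C'\preceq C\preceq(1+\delta')C',\qquad\delta'=4\delta\,\frac{1+\beta}{1-\beta}\to0.$$
Therefore the density of $n$ samples under $C$ is at most $\big(\frac{1+\delta'}{1-\delta'}\big)^{2n}$ times their density under $(1+\delta')C'$. Crossovers are invariant under scaling. By Lemmas 2 and 3, each has probability at most $e^{o(n)}p_n(\alpha,\beta)$. The total is at most $d^{1+o(1)}e^{-nJ+o(n)}\to0$.

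Suppose that none of the three events occurs. We show by induction along the scan that a pair is accepted exactly when it is an edge of $\mathcal G$. A true edge is accepted, since $\mathcal G$ has no cycle shorter than $g$. A scanned non-edge has its endpoints at distance at most $L$. All edges of its path have larger weight, so they have already been accepted. The pair would close a cycle of length at most $L+1<g$, and it is rejected. Every true edge is scanned, so the output is $\mathcal G$. This proves the first part.

### 5.2 Necessary Number of Samples

We first show that no estimator can improve on the spatial signs in the worst case.

**Lemma 5.** *Consider a prior on finitely many unit-variance models. Let $P$ be the success probability of the maximum a posteriori (MAP) rule that sees only $\mathbf u_1,\dots,\mathbf u_d$. For any estimator that sees the full data, the infimum of its success probability over these models and their coordinate rescalings is at most $P$.*

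*Proof.* Draw a model from the prior, and multiply each $\mathbf x_j$ by $e^{\omega_j}$, where the $\omega_j$ are independent and uniform on $[-W,W]$. The data are then equivalent to the spatial signs together with the numbers $\ln\|\mathbf x_j\|+\omega_j$.

Replacing these numbers by $\omega_j$ changes the joint law of the model and the data by at most
$$\sum_j\mathbb E\min\Big\{1,\ \frac{|\ln\|\mathbf x_j\||}{2W}\Big\}$$
in total variation. This tends to zero as $W\to\infty$. The $\omega_j$ are independent of the model and the spatial signs, so the claim follows. ∎

An estimator may ignore samples, so we can assume $n=\lfloor(1-\epsilon)n^*\rfloor$.

*Case $J\le E$.* Split the vertices into $\lfloor d/3\rfloor$ known triples, and leave the rest isolated. In each triple, independently choose the chain $1-2-3$ or the chain $1-3-2$ with equal probability. The first edge has correlation $\alpha$ and the second has correlation $\beta$.

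Integrating out the norms in the proof of Lemma 1 shows that, under the first chain, the spatial signs have a density $F(r_{12},r_{23})$ that is strictly increasing in its first argument. Under the second chain, the density is $F(r_{13},r_{23})$. Thus the MAP rule compares $r_{12}$ with $r_{13}$, and it errs with probability $q_n(\alpha,\beta)=d^{-(1-\epsilon)+o(1)}$. All triples are recovered with probability $(1-q_n)^{\lfloor d/3\rfloor}\to0$.

*Case $E<J$.* Let $\mathcal G$ be a uniformly random matching with $\lfloor d/4\rfloor$ edges, each of correlation $\alpha$. The likelihood of the spatial signs is $\prod_{e\in\mathcal G}F_0(r_e)$, where $F_0$ is strictly increasing.

By Lemma 4, the true edges independently satisfy $|r_e|<\tau$ with probability $d^{-(1-\epsilon)+o(1)}$. With probability tending to one, some edge does so.

There are at least $d/2$ isolated vertices. Each pair of them satisfies $r_{jk}>\tau$ with probability $d^{-2(1-\epsilon)+o(1)}$. These events are pairwise independent by rotational invariance. By Chebyshev's inequality, one of them occurs with probability tending to one.

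Exchanging the weak edge for this pair gives a matching of the same size with a strictly larger likelihood. Hence the MAP rule fails.

In both cases, Lemma 5 completes the proof of Theorem 3. ∎

**Remark 1.** For forests with no degree bound, the first bad event in Section 5.1 involves at most $d$ edges, and the third involves at most $Ld^2$ crossovers. Thus $(1+\epsilon)\ln d/\min\{J/2,E\}$ samples suffice. If $J\ge2E$, then (8) is the exact threshold for all forests satisfying (C2).

### 5.3 Connected Trees

**Theorem 4.**

1. *For all $d\ge3$ and $n\ge3$, the minimax error over trees satisfying (C2) is at least $p_n(\alpha,\beta)/2$. The error of the Chow-Liu algorithm is at most $d^3p_n(\alpha,\beta)$, so it attains the minimax exponent $J(\alpha,\beta)$.*
2. *If $J(\alpha,\beta)\le E(\alpha)$ and $\Delta\ge3$, both conclusions of Theorem 3 hold for the connected trees in $\mathcal L_d$.*
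3. *Let all edge correlations equal $\rho$, and let $n=\lfloor c\ln d\rfloor$ with $2/J(\rho,\rho)<c<1/E(\rho)$. As $d\to\infty$, the error of the Chow-Liu algorithm tends to zero on the star and to one on the chain. Such a $c$ exists for every sufficiently small $\rho$.*

*Proof.* Take a known path with correlations $\alpha$, and call it the spine. To a spine vertex $1$, attach two further vertices as $1-2-3$ or as $1-3-2$ with equal probability. The two new edges have correlations $\alpha$ and $\beta$, in this order. Apply Lemma 5, and also reveal the unscaled data of the spine.

Given $\mathbf x_1$, the density of $(\mathbf u_2,\mathbf u_3)$ under the first choice is a function of $(r_{12},r_{23})$ that increases in $r_{12}$. Under the second choice, it is the same function of $(r_{13},r_{23})$. The MAP rule again compares $r_{12}$ with $r_{13}$, and it errs with probability $q_n\ge p_n/2$. Together with Theorem 1 and Lemma 3, this proves the first part.

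For the second part, only the converse is needed, and we take $n=\lfloor(1-\epsilon)n^*\rfloor$. Let $\ell=\lceil\ln^2d\rceil$. Make $N=\lfloor d/(\ell+2)\rfloor$ independent attachments at spine vertices that are $\ell$ steps apart. The divergence between the joint law of these spine vectors and the product of their marginals is at most
$$-\frac{nd}2\ln(1-\alpha^{2\ell})\to0.\tag{9}$$
By Pinsker's inequality, all $N$ comparisons are correct with probability at most $(1-q_n)^N+o(1)$. This tends to zero, since $N=d^{1-o(1)}$.

For the third part, the star has fewer than $d^2$ crossover events, each of probability $p_n(\rho,\rho)$. Their total probability tends to zero.

In the chain, select $d^{1-o(1)}$ vertices from each outer third and $d^{1-o(1)}$ edges from the middle third, all at mutual distance at least $\ell$. By the bound (9) with $\alpha=\rho$, they may be treated as independent. Let $\tau$ correspond to $\alpha=\rho$. As in Section 5.2, with probability tending to one, some selected edge has $|r_e|<\tau$, and some pair from opposite outer thirds has $r_{jk}>\tau$. This is a crossover, so the algorithm fails.

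It remains to compare the constants. The objective in (2) is the sum of two nonnegative terms,
$$K(b,r)+\ln\Big(1+\frac{w-1}{1-br}\Big).$$
Let $a\to0$ with $b$ bounded away from one. The sum is $O(a^2)$ at $r=b$, so the minimizer satisfies $r=b+O(a)$. Evaluating the second term there, and expanding (3), we get
$$J(a,b)\sim\frac{a^2(1-b)}4,\qquad E(a)\sim\frac{a^2}{(2+\sqrt2)^2}.\tag{10}$$
Thus $2/J(\rho,\rho)\sim8/\rho^2$, while $1/E(\rho)\sim(2+\sqrt2)^2/\rho^2$, and $(2+\sqrt2)^2>8$. ∎

**Remark 2.** It is observed in [1] that the union bound has order $d^2$ terms for the star and order $d^3$ terms for the chain. For fixed $d$, these counts do not affect the exponent. The third part shows that, in high dimensions, the larger number of rivals can make the chain strictly harder than the star for the Chow-Liu algorithm.

### 5.4 Binary Forests

The same argument applies to zero-field Ising models on $\{-1,+1\}^d$, with $\rho_{jk}=\mathbb E[x_jx_k]$ and $r_{jk}=\langle\mathbf x_j,\mathbf x_k\rangle/n$.

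**Theorem 5.** *Both conclusions of Theorem 3 hold for Ising forests with degrees at most $\Delta$ that satisfy (C2), after two changes. First, $K(\rho,r)$ is the divergence of $\mathrm{Bernoulli}(\frac{1+r}2)$ from $\mathrm{Bernoulli}(\frac{1+\rho}2)$, and $\tau$ and $E$ are defined from it by $K(0,\tau)=2K(\alpha,\tau)=2E$. Second,*
$$J(a,b)=-\ln\Big(1-\tfrac12(1-b)\big(1-\sqrt{1-a^2}\big)\Big).$$

*Proof.* Part (i) of Lemma 4 is now a standard property of the binomial law. After sign changes, let $\zeta$ be the product of the two spins of an edge $e$, with mean $a\ge\alpha$. If $e$ lies on the path between non-adjacent vertices $j$ and $k$, then $\pm x_jx_k=\zeta\xi$. Here $\xi$ is a sign that is independent of $\zeta$ and has mean $b\in[-\beta,\beta]$.

The variable $(\zeta\xi-\zeta)/2$ takes the values $0,1,-1$ with probabilities
$$\pi_0=\tfrac{1+b}2,\qquad\pi_1=\tfrac{(1-b)(1-a)}4,\qquad\pi_2=\tfrac{(1-b)(1+a)}4.$$
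As in [1], [5], the Chernoff bound gives
$$\Pr(\pm r_{jk}\ge r_e)\le(\pi_0+2\sqrt{\pi_1\pi_2})^n=e^{-nJ(a,b)},$$
and this exponent is exact by Cramér's theorem. Hence each crossover has probability at most $2e^{-nJ(\alpha,\beta)}$, and Section 5.1 applies.

For the converse, use the two priors of Section 5.2, without Lemma 5. The likelihoods have the same monotonicity. The MAP error in a triple is at least $\frac12\Pr(r_{13}\ge r_{12})$. The sample correlations of isolated vertices are again pairwise independent. The rest of the proof is unchanged. ∎

## 6 Numerical Evaluation

The table lists rounded values of the Gaussian constants, computed from (2) and (3).

| $\alpha$ | $\beta$ | $1/J$ | $1/E$ | $n^*/\ln d$ |
|---|---|---|---|---|
| 0.2 | 0.2 | 121 | 284 | 284 |
| 0.2 | 0.9 | 961 | 284 | 961 |
| 0.5 | 0.5 | 25.3 | 39.2 | 39.2 |
| 0.5 | 0.9 | 121 | 39.2 | 121 |

Two regimes appear. For moderate $\beta$, the bottleneck is to separate weak edges from spurious correlations. For large $\beta$, it is to decide which of two similar vertices a weak edge is attached to. By (10), the transition for small $\alpha$ is at $\beta=4\sqrt2-5\approx0.657$.

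The first row also illustrates Theorem 4. For $\rho=0.2$ and large $d$, the Chow-Liu algorithm with $260\ln d$ samples recovers the star but not the chain.

## 7 Conclusion

We have determined the exact error exponent of the Chow-Liu algorithm and its extremal trees for all correlations. We have also found the sharp sample complexity of locally tree-like GGMs and of Ising forests with degrees $d^{o(1)}$. The Gaussian results rest on the fact that spatial signs preserve the order of the crossover probabilities.

Three cases are not settled here. They are the sharp constant for connected trees when $E<J$, the constant for forests with polynomially large degrees when $J<2E$, and the constant when the variances are known, since Lemma 5 then does not apply.

## Appendix: Well-Conditioned Models of Large Girth

Suppose that (C1) and (C2) hold, and that the correlation matrix has condition number at most a constant $\Lambda$. We verify (C3). We may take $g$ finite. The inverse $\Theta$ of the correlation matrix has its spectrum in $[1/\Lambda,\Lambda]$. Put
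$$m=\lfloor(g-2)/4\rfloor,\qquad h(t)=\Lambda^{-1}\sum_{l=0}^m(1-t/\Lambda)^l .$$
On this interval, $|h(t)-1/t|\le\epsilon_m:=\Lambda(1-\Lambda^{-2})^{m+1}$.

If $j$ and $k$ are at distance greater than $m$, then $h(\Theta)_{jk}=0$. Hence $|\rho_{jk}|\le\epsilon_m$, while the path product is at most $\beta^m$ in magnitude.

Otherwise, let $\mathcal B$ be the ball of radius $2m$ around $j$. It induces a tree, and the principal submatrix $\Theta_{\mathcal B}$ has its spectrum in the same interval. Let $v,v'$ lie on the path from $j$ to $k$. Every walk of length at most $m$ from $v$ stays in $\mathcal B$, so $h(\Theta)_{vv'}=h(\Theta_{\mathcal B})_{vv'}$. Therefore
$$|\rho_{vv'}-(\Theta_{\mathcal B}^{-1})_{vv'}|\le2\epsilon_m .$$
The matrix $\Theta_{\mathcal B}^{-1}$ is the covariance of a tree-structured GGM, so its correlations multiply along the path. It follows that $|\rho_{jk}-\prod_e\rho_e|=O(m\epsilon_m)$.

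Thus (C3) holds with $\delta=O(m\epsilon_m+\beta^m)\to0$. The correlation matrices in $\mathcal S_d$ have condition number at most $3(1+\beta)/(1-\beta)$. For every fixed $\Lambda$ at least this large, Theorem 3 therefore applies to the class defined by (C1), (C2) and the bound $\Lambda$.
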